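# A short proof of risk consistency for high dimensional semiparametric discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jiang & Leng (2016) that the semiparametric linear programming discriminant (SLPD) rule attains the Bayes risk asymptotically. One elementary inequality for the normal distribution function controls the estimated transformations on the whole real line. The proof also gives an explicit risk bound and requires a weaker sparsity condition.

*Keywords:* Bayes risk, Dantzig selector, Gaussian copula, Log-concavity, Winsorization.

## 1. Introduction

Sparse linear classifiers can approach the Bayes risk even when the variables greatly outnumber the observations. For Gaussian classes, Cai & Liu (2011) proved this for a rule whose direction is found by linear programming. Jiang & Leng (2016) extended the result to data that become Gaussian only after unknown monotone transformations of the coordinates.

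The extension is difficult because each transformation is estimated by applying the normal quantile function to an empirical distribution function, and the quantile function is very steep near 0 and 1. The usual remedy is to treat the centre and the tails of the distribution separately. In this paper we prove Theorem 1 of Jiang & Leng (2016), for the same classifier and tuning parameters, without that separation. The randomness of the training sample enters through a single union bound.

### 1.1. The transnormal model

We write $|v|_q$ for the $l_q$ norm of a vector and $|v|_0$ for the number of its nonzero entries. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $X$ and $Y$ be $p$-dimensional random vectors representing the two classes. In the model of Lin & Jeon (2003), there is a coordinatewise map $h=(h_1,\ldots,h_p)^T$ with strictly monotone components such that
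$$h(X)\sim N(0_p,\Gamma),\qquad h(Y)\sim N(\mu,\Gamma),$$
where $\Gamma=(\gamma_{ij})$ is a correlation matrix. Put
$$\beta=\Gamma^{-1}\mu,\qquad \Delta_p^2=\beta^T\Gamma\beta,\qquad s_p=|\beta|_1^2/\Delta_p^2 .$$
Replacing $h_i$ by $-h_i$ changes none of $|\mu|_\infty$, $|\beta|_1$, $\Delta_p$ and the eigenvalues of $\Gamma$. We therefore take every $h_i$ to be increasing.

### 1.2. Discriminant analysis under the model

Let $Z=(z_1,\ldots,z_p)^T$ be a new observation, equally likely to come from either class. The Bayes rule chooses class X exactly when
$$D(Z)=\{h(Z)-\mu/2\}^T\beta\le 0,$$
and its risk is $R=\Phi(-\Delta_p/2)$. The SLPD rule substitutes estimates for both factors of $D$.

Jiang & Leng (2016) prepare for their theorem with a bound of order $\log p/\sqrt n$ on the expected error of each estimated transformation, where $n$ is the sample size (their Lemma 1). That expectation is restricted to an event which constrains both the new observation and the empirical distribution function. They then write the risk in terms of ratios normalized by $(\hat\beta^T\Gamma\hat\beta)^{1/2}$, where $\hat\beta$ is the estimated direction. We have not seen their supplementary proofs, so our comparison is with the steps stated in their article.

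Our argument is simpler in two respects. First, so sharp a bound on the transformations is unnecessary. Their error is multiplied only by $\sqrt{s_p}$, so the square root of the truncation level is accurate enough. A bound of that order follows from convexity in a few lines (Lemma 1 below). It holds at every point and for every good training sample, so there is no tail region, and the dependence between the estimated transformations and $\hat\beta$ plays no role. Second, we compare the estimated score with $D$ on the nonrandom scale $\Delta_p^2$. This removes the random denominators and treats bounded and diverging $\Delta_p$ together.

Other classifiers for Gaussian copula models are analysed by Han et al. (2013), Mai & Zou (2013), Zhao & Wegkamp (2014) and Cai & Zhang (2021). We use none of their results. Several of our ingredients are known, although we prove them here:

- The inequality behind Lemma 1 is a Hermite–Hadamard inequality for log-concave functions; see Gill et al. (1997) and Dragomir & Mond (1998).
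- The bound for rank correlations is due to Liu et al. (2012) and Xue & Zou (2012).
- Invariance under $h$, concentration of the medians and the use of the mean error of the transformations appear in Jiang & Leng (2016).
- Lemma 3 is the Dantzig selector argument of Cai & Liu (2011).
- The last step is a standard margin argument for plug-in rules, as in Audibert & Tsybakov (2007). Zhao & Wegkamp (2014) also use a margin condition for copula classification.

## 2. Estimation method

We observe independent samples $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ from the two classes, independent of $Z$. Limits are taken as $n=n_1+n_2\to\infty$.

**Assumption 1.** There are positive constants $\lambda,B,U$ such that the smallest eigenvalue of $\Gamma$ is at least $\lambda^{-1}$, $\Delta_p>B$ and $|\mu|_\infty<U$.

**Assumption 2.** $n_1\asymp n_2$, $p\to\infty$ and $\log p=o(n)$.

The condition $p\to\infty$ is part of the setting of Jiang & Leng (2016), who take $p$ much larger than $n$. Section 3 shows that it cannot be omitted.

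We now recall their rule. Let $F_i,G_i$ be the distribution functions of the $i$th coordinates of $X,Y$, and let $\hat F_i,\hat G_i$ be the empirical versions. For $0<\delta\le 1/2$ define the Winsorized quantile function
$$Q_\delta(u)=\Phi^{-1}\big(\min\{\max(u,\delta),\,1-\delta\}\big),\qquad 0\le u\le 1 .$$
Fix $M>0$ and $\alpha\in[0,1]$; the weight $\alpha$ may depend on $n$. Put
$$\delta_n^x=\sqrt{\frac{(M+1)\log p}{2n_1}}+\Phi\Big(-\sqrt{2(M+1)\log p}\Big),\tag{1}$$
and define $\delta_n^y$ with $n_2$ in place of $n_1$. The transformations and their shifts are estimated by
$$\hat h_i^x=Q_{\delta_n^x}\circ\hat F_i,\qquad \hat\mu_i^x=\operatorname*{median}_{k\le n_2}\,Q_{1/(2n_1)}\big(\hat F_i(Y_{ki})\big),$$
$$\hat h_i^y=Q_{\delta_n^y}\circ\hat G_i,\qquad \hat\mu_i^y=\operatorname*{median}_{k\le n_1}\,Q_{1/(2n_2)}\big(\hat G_i(X_{ki})\big).$$
The estimate $\tilde h_Z$ of $h(Z)-\mu/2$ has coordinates
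$$\tilde h_Z^i=\alpha\{\hat h_i^x(z_i)-\hat\mu_i^x/2\}+(1-\alpha)\{\hat h_i^y(z_i)-\hat\mu_i^y/2\}.\tag{2}$$
Let $\hat r_{ij}^x,\hat r_{ij}^y$ be Spearman's rank correlations between coordinates $i$ and $j$ in the two samples. Define $\hat\mu$ and $\hat\Gamma=(\hat\gamma_{ij})$ by
$$\hat\mu=\alpha\hat\mu^x-(1-\alpha)\hat\mu^y,\qquad \hat\gamma_{ij}=2\alpha\sin(\pi\hat r_{ij}^x/6)+2(1-\alpha)\sin(\pi\hat r_{ij}^y/6).$$
Finally, let $\hat\beta$ be any solution of the Dantzig selector problem (Candes & Tao, 2007)
$$\min_b |b|_1\quad\text{subject to}\quad|\hat\Gamma b-\hat\mu|_\infty\le\lambda_n,\qquad \lambda_n=C|\beta|_1\sqrt{\frac{\log(pn)}{n}}.\tag{3}$$
The SLPD rule chooses class X exactly when $\hat D(Z)=\tilde h_Z^T\hat\beta\le0$. Its misclassification probability given the training sample is denoted by $R_n$.

The rule uses the data only through comparisons within each coordinate, and $h$ preserves these comparisons. From now on we may therefore take $h$ to be the identity, so that
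$$F_i(t)=\Phi(t),\qquad G_i(t)=\Phi(t-\mu_i).$$

We state three lemmas and then the theorem. All proofs are in the supplementary material after the references. The letter $K$ denotes a constant that may change from line to line. It depends only on $M,B,U$ and the bounds on $n_1/n_2$, and in Theorem 1 and its proof also on $C$.

The first lemma is deterministic, and it is all we need to know about the estimated transformations.

**Lemma 1.** *For $0<\delta\le1/2$, $0\le u\le1$ and every real $w$,*
$$|Q_\delta(u)-w|\le\sqrt{2\pi/\delta}\;\big\{|u-\Phi(w)|+\delta\big\}\,e^{w^2/4}.$$

The second lemma describes the good training samples. Put
$$\epsilon=\sqrt{\frac{(M+2)\log p}{2\min(n_1,n_2)}}.$$

**Lemma 2.** *Under Assumptions 1 and 2, for all large $n$ there is an event $\mathcal A$ of probability at least $1-4p^{-M}$ on which, for all $i$ and $j$,*
$$\sup_t|\hat F_i(t)-F_i(t)|\le\epsilon,\qquad \sup_t|\hat G_i(t)-G_i(t)|\le\epsilon,\tag{4}$$
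$$|\hat\gamma_{ij}-\gamma_{ij}|+|\hat\mu_i^x-\mu_i|+|\hat\mu_i^y+\mu_i|\le K\epsilon.\tag{5}$$

The third lemma transfers these bounds to the estimated direction.

**Lemma 3.** *In the setting of Lemma 2, there is a constant $C_0$ such that for $C\ge C_0$, on $\mathcal A$, problem (3) is feasible and*
$$|\hat\beta|_1\le|\beta|_1,\qquad|\Gamma(\hat\beta-\beta)|_\infty\le2\lambda_n .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*
$$s_p=o\Big(\sqrt{n/\log p}\Big).\tag{6}$$
*Fix any $M>0$ and $C\ge C_0$. Then*
$$\rho_n:=s_p\Big\{\sqrt{\log(pn)/n}+p^{-M-1}\Big\}\to0,$$
*and for all large $n$, with probability at least $1-4p^{-M}$,*
$$0\le R_n-R\le K\rho_n^{1/4}.$$
*In particular, $R_n-R\to0$ in probability.*

Theorem 1 contains Theorem 1 of Jiang & Leng (2016). Their sparsity condition $s_p=o(\sqrt n/\log p)$ implies (6), their condition $\log p=o(n^{1/2})$ implies $\log p=o(n)$, and their upper bound on the eigenvalues of $\Gamma$ is not needed. Moreover, the Cauchy–Schwarz inequality gives
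$$s_p\le\frac{|\beta|_0|\beta|_2^2}{\lambda^{-1}|\beta|_2^2}=\lambda|\beta|_0\le\lambda p.\tag{7}$$
Thus (6) holds whenever $|\beta|_0=o(\sqrt{n/\log p})$, which is the condition for Gaussian data in Theorem 1 of Cai & Liu (2011).

## 3. Discussion

We have derived the consistency of the SLPD rule from a pointwise bound on the Winsorized quantile function. The exponent $1/4$ in Theorem 1 is a by-product, and we do not claim that it is sharp. Cai & Zhang (2021) obtain faster rates for a different copula classifier under exact sparsity.

The conclusion can fail for bounded $p$, because the truncation level (1) then does not tend to zero. Take $p=2$, $\Gamma=I$ and $\mu=(1,1)^T$, and put $\tau=\sqrt{2(M+1)\log2}$. Both truncation levels exceed $\Phi(-\tau)$. By the law of large numbers and monotonicity, with probability tending to one all four empirical distribution functions are truncated throughout the quadrant $\{z_1>\tau+2,\ z_2<-\tau-2\}$. The SLPD rule is then constant on this quadrant. But $D(Z)=z_1+z_2-1$ takes each sign on a fixed open part of it. The rule therefore disagrees with the Bayes rule on one of these two parts, and $R_n-R$ stays bounded away from zero.

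## References

Audibert, J.-Y. & Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608–33.

Cai, T. & Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Am. Statist. Assoc.* **106**, 1566–77.

Cai, T. & Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537–68. arXiv:1912.02872.

Candes, E. & Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–51.

Dragomir, S. S. & Mond, B. (1998). Integral inequalities of Hadamard type for log-convex functions. *Demonstratio Math.* **31**, 354–64.

Gill, P. M., Pearce, C. E. M. & Pečarić, J. (1997). Hadamard's inequality for $r$-convex functions. *J. Math. Anal. Appl.* **215**, 461–70.

Han, F., Zhao, T. & Liu, H. (2013). CODA: High dimensional copula discriminant analysis. *J. Mach. Learn. Res.* **14**, 629–71.

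Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

Jiang, B. & Leng, C. (2016). High dimensional discrimination analysis via a semiparametric model. *Stat. Probab. Lett.* **110**, 103–10.

Kruskal, W. H. (1958). Ordinal measures of association. *J. Am. Statist. Assoc.* **53**, 814–61.

Lin, Y. & Jeon, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika* **90**, 379–92.

Liu, H., Han, F., Yuan, M., Lafferty, J. & Wasserman, L. (2012). High dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* **40**, 2293–326.

Mai, Q. & Zou, H. (2013). Semiparametric sparse discriminant analysis. arXiv:1304.4983.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–83.

Xue, L. & Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* **40**, 2541–71.

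Zhao, Y. & Wegkamp, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.

## Supplementary material

Besides the tail bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we use three classical facts.

**(F1)** The empirical distribution function $\hat F$ of $m$ independent observations from $F$ satisfies $P(\sup_t|\hat F(t)-F(t)|>\epsilon)\le2e^{-2m\epsilon^2}$ (Massart, 1990).

**(F2)** The average $S$ of $m$ independent $[0,1]$-valued variables satisfies $P(|S-ES|>\epsilon)\le2e^{-2m\epsilon^2}$ (Hoeffding, 1963).

**(F3)** If $(\xi,\eta)$ is standard bivariate normal with correlation $\gamma$, its Spearman correlation $r=1-6E\{\Phi(\xi)-\Phi(\eta)\}^2$ satisfies $\gamma=2\sin(\pi r/6)$. This is Pearson's identity; see Kruskal (1958).

### Proof of Lemma 1

Put $v=Q_\delta(u)$. We may assume $v\ne w$. Convexity of the square, followed by Jensen's inequality for the exponential, gives
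$$\sqrt{2\pi}\,\frac{\Phi(v)-\Phi(w)}{v-w}=\int_0^1e^{-\{tv+(1-t)w\}^2/2}\,dt\ge\int_0^1e^{-\{tv^2+(1-t)w^2\}/2}\,dt\ge e^{-v^2/4}e^{-w^2/4}.$$
By the definition of $Q_\delta$ we have $\delta\le\Phi(-|v|)\le e^{-v^2/2}$, so $e^{-v^2/4}\ge\sqrt\delta$. Also $|\Phi(v)-\Phi(w)|\le|u-\Phi(w)|+\delta$. Substituting these two bounds proves the lemma. ∎

### Proof of Lemma 2

By Assumption 2, $\epsilon\to0$, and $\epsilon\ge1/\min(n_1,n_2)$ for large $n$. For $i<j$ put
$$S_{ij}^x=\frac1{n_1}\sum_{k=1}^{n_1}\{F_i(X_{ki})-F_j(X_{kj})\}^2,$$
and define $S_{ij}^y$ in the same way from $G_i,G_j$ and the second sample.

Let $\mathcal A$ be the event that there are no ties within any coordinate, that (4) holds, and that each $S_{ij}^x$ and $S_{ij}^y$ is within $\epsilon$ of its mean. Ties have probability zero. There are $p(p+1)$ other conditions, and by (F1) and (F2) each fails with probability at most $2p^{-M-2}$. Hence $P(\mathcal A)\ge1-4p^{-M}$. We now verify (5) on $\mathcal A$.

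*Correlations.* Clearly $\hat\gamma_{ii}=1=\gamma_{ii}$. For $i<j$, let $\hat S$ be $S_{ij}^x$ with $\hat F_i,\hat F_j$ in place of $F_i,F_j$. The rank of $X_{ki}$ is $n_1\hat F_i(X_{ki})$, so Spearman's formula reads
$$\hat r_{ij}^x=1-\frac{6\hat S}{1-n_1^{-2}}.$$
By (4), $|\hat S-S_{ij}^x|\le4\epsilon$. Therefore $\hat r_{ij}^x$ is within $K\epsilon$ of $1-6ES_{ij}^x$. The same argument applies to $\hat r_{ij}^y$. Since the sine is Lipschitz, (F3) gives $|\hat\gamma_{ij}-\gamma_{ij}|\le K\epsilon$.

*Medians.* Let $y$ be a middle order statistic of $Y_{1i},\ldots,Y_{n_2i}$, so that $|\hat G_i(y)-1/2|\le1/n_2$. Put $v=Q_{1/(2n_1)}(\hat F_i(y))$. By monotonicity, $\hat\mu_i^x$ equals $v$ when $n_2$ is odd, and lies between the two such values when $n_2$ is even. By (4),
$$|\Phi(y-\mu_i)-\Phi(0)|\le2\epsilon,\qquad|\Phi(v)-\Phi(y)|\le2\epsilon.$$
The function $\Phi^{-1}$ is Lipschitz on $[\Phi(-U-1),\Phi(U+1)]$. For large $n$, the first inequality thus gives $|y-\mu_i|\le K\epsilon$. The second then gives $|\Phi(v)-\Phi(\mu_i)|\le K\epsilon$, and hence $|v-\mu_i|\le K\epsilon$ because $|\mu_i|<U$. So $|\hat\mu_i^x-\mu_i|\le K\epsilon$.

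Subtracting $\mu$ from all observations and exchanging the classes replaces $\mu$ by $-\mu$. This gives $|\hat\mu_i^y+\mu_i|\le K\epsilon$. ∎

### Proof of Lemma 3

Since $|\gamma_{ij}|\le1$, we have $|\beta|_1\ge\Delta_p>B$. By (5), every $b$ with $|b|_1\le|\beta|_1$ satisfies
$$\big|(\hat\Gamma b-\hat\mu)-\Gamma(b-\beta)\big|_\infty=\big|(\hat\Gamma-\Gamma)b-(\hat\mu-\mu)\big|_\infty\le K\epsilon(1+B^{-1})|\beta|_1\le\lambda_n,$$
provided that $C$ is at least a suitable constant $C_0$. Taking $b=\beta$ shows that $\beta$ is feasible in (3), so $|\hat\beta|_1\le|\beta|_1$. Taking $b=\hat\beta$ and using its feasibility gives the second claim. ∎

### Proof of Theorem 1

We first check that $\rho_n\to0$. By (7), $s_pp^{-M-1}\le\lambda p^{-M}\to0$. The other term of $\rho_n$ is at most $s_p\sqrt{5\log p/n}$ when $p\ge n^{1/4}$, and at most $\lambda n^{1/4}\sqrt{2\log n/n}$ otherwise. Both bounds tend to zero, the first by (6).

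Put $\delta=\max(\delta_n^x,\delta_n^y)$. From (1) and the normal tail bound,
$$\delta\to0,\qquad \epsilon\le K\min(\delta_n^x,\delta_n^y),\qquad s_p\delta\le K\rho_n.\tag{8}$$
Let $n$ be large and fix a training sample in $\mathcal A$. Write $P_Z$ and $E_Z$ for probability and expectation over $Z$ alone. With $a=\tilde h_Z-(Z-\mu/2)$ and $d=\hat\beta-\beta$, we have
$$\hat D-D=\hat\beta^Ta+d^T(Z-\mu/2).\tag{9}$$

*The first term.* By Lemma 1, (4) and (8), for every real $z$,
$$|\hat h_i^x(z)-z|\le K\sqrt\delta\,e^{z^2/4},\qquad|\hat h_i^y(z)-(z-\mu_i)|\le K\sqrt\delta\,e^{(z-\mu_i)^2/4}.$$
In either class, each of $z_i$ and $z_i-\mu_i$ is a variable $\xi\sim N(m,1)$ with $|m|<U$, and $Ee^{\xi^2/4}=\sqrt2\,e^{m^2/2}\le K$. By (2),
$$a_i=\alpha\Big\{\hat h_i^x(z_i)-z_i-\frac{\hat\mu_i^x-\mu_i}2\Big\}+(1-\alpha)\Big\{\hat h_i^y(z_i)-(z_i-\mu_i)-\frac{\hat\mu_i^y+\mu_i}2\Big\}.$$
Hence (5) and (8) give $E_Z|a_i|\le K(\sqrt\delta+\epsilon)\le K\sqrt\delta$. By Lemma 3 and (8),
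$$E_Z|\hat\beta^Ta|\le K|\beta|_1\sqrt\delta=K\Delta_p\sqrt{s_p\delta}\le K\Delta_p\sqrt{\rho_n}.$$

*The second term.* In either class, $d^T(Z-\mu/2)$ is normal with mean $\pm\beta^T\Gamma d/2$ and variance $d^T\Gamma d$. By Lemma 3, the absolute value of the mean and the variance are both at most $4\lambda_n|\beta|_1\le4C\Delta_p^2\rho_n$. Since $\Delta_p>B$ and $\rho_n\le1$, (9) now yields
$$E_Z|\hat D-D|\le K\big(\Delta_p\sqrt{\rho_n}+\Delta_p^2\rho_n\big)\le K\Delta_p^2\sqrt{\rho_n}.\tag{10}$$

*The risk.* In either class, $D/\Delta_p^2\sim N(\pm1/2,\Delta_p^{-2})$. On $[-1/4,1/4]$ its density is at most $\Delta_p\phi(\Delta_p/4)\le4\phi(1)<1$, because $x\phi(x)$ is largest at $x=1$. The SLPD rule and the Bayes rule can disagree only if $|D|\le|\hat D-D|$. For $0<t\le1/4$, optimality of the Bayes rule, Markov's inequality and (10) therefore give
$$0\le R_n-R\le P_Z\big(|D|\le t\Delta_p^2\big)+P_Z\big(|\hat D-D|>t\Delta_p^2\big)\le2t+\frac{K\sqrt{\rho_n}}{t}.$$
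Taking $t=\rho_n^{1/4}$ gives $R_n-R\le K\rho_n^{1/4}$ on $\mathcal A$. Since $P(\mathcal A)\ge1-4p^{-M}\to1$, the theorem follows. ∎
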